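# When Does Following the Leader Beat Gradient Descent? Exact Rates for Leader Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Leader Gradient Descent (LGD) [1], in which $p$ workers take gradient steps and are attracted to the worker with the lowest loss. Its known convergence guarantees match those of gradient descent. We ask whether the leader can improve the rate itself, and show that it can, by keeping the minimizer bracketed between the workers.

(i) On quadratics with simple spectrum we determine the rate for almost every initialization. LGD can remove the smallest eigenvalue from the rate, but cannot remove a second one, whatever the number of workers. The gain occurs exactly when the pull is below an explicit threshold.

(ii) At a minimizer with quartic growth and an $s$-dimensional Hessian kernel, $2s$ workers with constant parameters converge linearly from an open set of initializations.

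(iii) On rank-overparameterized matrix factorization, Gaussian perturbations of a warm start give linear convergence, although gradient descent from each of the same points has loss $\Omega(k^{-2})$. The limiting probability of success is at least Wendel's probability that $p$ random points surround the origin. It equals Wendel's probability when the rank is overestimated by one.

## 1 Introduction

Many distributed optimizers run several copies of a gradient method and couple them by an attractive force. In elastic averaging, EA(S)GD [2], the force points to a moving average of the workers. Teng, Gao, Chalus, Choromanska, Goldfarb and Weller [1] directed it to the best worker instead. They proved that the resulting method, L(S)GD, retains the rate of (S)GD on strongly convex problems. On quadratics, they showed that for a weak pull at least half of the candidate leaders turn a single step toward the Newton direction. These results do not give a better rate, because the extra descent term in their analysis vanishes for the leader. Later treatments [3, 4] also give guarantees of the usual (S)GD type. We know of no earlier result that determines the rate of LGD or separates it from that of gradient descent.

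The question matters most where gradient descent is slow. The motivating problem of [1] is symmetric matrix factorization. If the rank is overestimated, the loss of gradient descent decays only like $k^{-2}$ [5, 6]. Known remedies precondition the gradient [7] or change the parameterization [6]. For general functions with quartic growth, interleaving short steps with long Polyak steps gives nearly linear convergence [8, 9]. LGD has none of these ingredients. Its step size is constant, and it uses function values only to compare workers.

This paper shows that the comparisons suffice. The pull shrinks the swarm by a fixed factor at every step. If the choice of leader keeps the minimizer inside the swarm in the slow directions, the error must shrink by the same factor. We determine when this happens on quadratics, and prove that it turns sublinear convergence into linear convergence at degenerate minimizers.

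Several of our tools come from elsewhere. Without its gradient term, LGD is the shrink step of the Nelder–Mead method [10]. Noise-free consensus-based optimization is similar, and it is known to fail when the minimizer lies outside the convex hull of the particles; see [11]. Rescaling a search method into an expanding map is the approach of [12]. Our bound on the possible gain combines orbit counting for interval maps [13] with the volume argument behind data-rate theorems [14]. At degenerate minimizers we use the ravine of [8] as a coordinate system, together with the boundedness argument for herding [15].

Section 2 recalls the algorithm and illustrates the mechanism. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplement.

## 2 Leader Gradient Descent as a Bracketing Method

Fix a step size $\eta>0$ and a pulling coefficient $\lambda>0$, and write $\beta=\eta\lambda$. LGD with $p$ workers, communicating at every step, is

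$$x^i_{k+1}=x^i_k-\eta\nabla f(x^i_k)+\beta\,(x^{\ell_k}_k-x^i_k),\qquad \ell_k=\arg\min_i f(x^i_k).\tag{1}$$

Ties go to the smallest index. The leader $\ell_k$ takes an ordinary gradient step.

### 2.1 Motivating example

Let $f(x)=x^4/4$ on $\mathbb R$, and suppose $\eta+2\beta<1$. Gradient descent from a nonzero point of $[-1,1]$ has $|x_k|=\Theta(k^{-1/2})$.

Now take two workers in $[-1,1]$ with opposite signs. The leader $z$ and the follower $x$ satisfy $|z|\le|x|$, and they move to

$$z_+=(1-\eta z^2)z,\qquad x_+=(1-\beta-\eta x^2)x+\beta z .$$

Both keep their signs, and $|x_+|+|z_+|\le(1-\beta)(|x|+|z|)$. Thus LGD converges linearly. The follower never crosses the minimizer because, once it is the closer worker, it becomes the leader and is no longer pulled.

### 2.2 Rescaled updates

In higher dimension, all coordinates compete for the choice of leader. Let $f(x)=\frac12\sum_j a_jx_j^2$, and put

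$$q_j=1-\eta a_j,\qquad \rho_j=1-\eta(a_j+\lambda),\qquad \Lambda_j=q_j/\rho_j .$$

Set $c^i=x_0^i-x_0^1$ and $u_0=-x^1_0$. Induction on (1) gives

$$x^i_{k,j}=\rho_j^k\,(c^i_j-u_{k,j}),\qquad u_{k+1,j}=c_j^{\ell_k}+\Lambda_j\,(u_{k,j}-c_j^{\ell_k}).\tag{2}$$

In this frame the workers rest at the points $c^i$, and the minimizer $u_k$ is repelled by the leader. Let $I_j=[\min_i c^i_j,\max_i c^i_j]$. We call coordinate $j$ *bracketed* if $u_{k,j}\in I_j$ for all $k$. A bracketed coordinate decays at rate $\rho_j$, and any other coordinate decays at the gradient descent rate $q_j$.

## 3 Theoretical Analysis

In the statements below, the constants in $\Theta(\cdot)$ and $\Omega(\cdot)$ may depend on everything except $k$.

### 3.1 Exact Convergence Rates for Quadratics

**Assumption 1.** $f(x)=\frac12x^TAx$, where $A=\operatorname{diag}(a_1,\dots,a_d)$ with $0<a_1<\dots<a_d$ and $d\ge2$. Moreover, $p\ge 2$ and $\eta(a_d+2\lambda)\le1$.

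Taking $A$ diagonal loses nothing, since (1) commutes with rotations. Call $\lambda$ *exceptional* if $q_j\rho_j=\rho_1^2$ for some $j$, or if $\Lambda_1$ is a root of a polynomial whose coefficients are all $\pm1$. For given $A$ and $\eta$, only countably many $\lambda$ are exceptional.

**Theorem 1.** *Let Assumption 1 hold, and let $\lambda$ be non-exceptional. For Lebesgue-almost every initialization, exactly one of the following occurs.*

*(i) The leader changes finitely often, and $\max_i\|x^i_k\|=\Theta(q_1^k)$.*

*(ii) The leader changes infinitely often, and*

$$\max_i\|x^i_k\|=\Theta\big((1-\eta\min\{a_1+\lambda,\ a_2\})^k\big).$$

*Case (i) always has positive measure. Case (ii) has positive measure if and only if*

$$q_2\rho_2<\rho_1^2.\tag{3}$$

The difference $\rho_1^2-q_2\rho_2$ decreases in $\lambda$ on the allowed range, and equals $\eta\,(2(a_2-a_1)-\lambda)+O(\eta^2)$. For small steps there are therefore three regimes.

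| Pulling coefficient | Best rate attained with positive measure |
|---|---|
| $0<\lambda\le a_2-a_1$ | $1-\eta(a_1+\lambda)$ |
| $a_2-a_1\le\lambda<2(a_2-a_1)+O(\eta)$ | $1-\eta a_2$ |
| larger $\lambda$ | $1-\eta a_1$ |

In the middle regime, the condition number $a_d/a_1$ is in effect replaced by $a_d/a_2$. Above the threshold, the second coordinate takes over the choice of leader and the whole gain is lost. Neither the rates nor the threshold depend on $p$.

For a weak pull, the outcome can be read from the initialization.

**Theorem 2.** *Let Assumption 1 hold, and let the first coordinates $x^i_{0,1}$ be distinct and nonzero. If they have a common sign, then $\max_i\|x_k^i\|=\Theta(q_1^k)$. If both signs occur, then $\max_i\|x_k^i\|=\Theta(\rho_1^k)$ for all sufficiently small $\lambda>0$.*

Hence, for workers drawn independently from a density symmetric about the minimizer, the probability of beating gradient descent tends to $1-2^{1-p}$ as $\lambda\to0$.

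Elastic averaging has no such effect. In EAGD with $p\beta\le1$, the first coordinates of the workers' mean and of the center evolve by the nonnegative matrix $\begin{pmatrix}\rho_1&\beta\\ p\beta&1-p\beta\end{pmatrix}$. Its row sums are $q_1$ and $1$, so its spectral radius is at least $q_1$.

### 3.2 Degenerate Minimizers: Linear Convergence

The limit of one direction in Theorem 1 arises because the swarm contracts at different rates in different directions. Within the kernel of a singular Hessian these rates coincide, and the whole kernel can be bracketed at once.

**Theorem 3.** *Let $f$ be $C^5$ near $x^*$, with $f(x)-f(x^*)\ge c\|x-x^*\|^4$ there for some $c>0$. Let $s=\dim\ker\nabla^2f(x^*)\ge1$, and suppose that $\eta\|\nabla^2 f(x^*)\|_{\rm op}\le1$ and $p\ge2s$. For every sufficiently small $\lambda>0$, there is a nonempty open set of initializations on which every worker satisfies*

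$$\|x^i_k-x^*\|=\Theta\big((1-\eta\lambda)^k\big).$$

No convexity is needed. For example, the theorem applies to $x^4+10(y-x^2)^2$ with two workers. The open set in the proof is tailored to $f$. We next show that, for matrix factorization, randomly placed workers reach a suitable configuration on their own.

### 3.3 Overparameterized Matrix Factorization: Random Initialization

Let $M\succeq0$ be a $d\times d$ matrix of rank $m\ge1$, and let $m<r<d$. Consider

$$F(X)=\tfrac14\|M-XX^T\|_F^2,\qquad X\in\mathbb R^{d\times r},$$

with solution set $S=\{X:XX^T=M\}$. The number of quartic directions at a solution is $s=(d-m)(r-m)$. Define

$$\Phi(p,s)=1-2^{1-p}\sum_{j=0}^{s-1}\binom{p-1}{j}.$$

We initialize $X^i_0=\bar X+\epsilon G^i$, where $\bar X$ is a common warm start and the $G^i$ are independent standard Gaussian matrices.

**Theorem 4.** *Fix $M,r,p$ and $\eta\le1/(2\|M\|_{\rm op})$. For every $\delta>0$ there is $\nu_0>0$ such that the following holds whenever*

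$$0<\epsilon\le\nu_0,\qquad \operatorname{dist}(\bar X,S)\le\nu_0\epsilon,\qquad 0<\lambda\le\nu_0\epsilon^2 .$$

*(a) With probability at least $\Phi(p,s)-\delta$, every worker of LGD satisfies $F(X^i_k)=\Theta\big((1-\eta\lambda)^{4k}\big)$.*

*(b) If $r=m+1$, then with probability at least $1-\Phi(p,s)-\delta$, every worker of LGD satisfies $F(X^i_k)=\Omega(k^{-2})$.*

*(c) With probability at least $1-\delta$, gradient descent from each of the same $p$ points has loss $\Omega(k^{-2})$.*

The parameters do not depend on a target accuracy, and the linear rate persists for all time.

The quantity $\Phi(p,s)$ is the probability of at least $s$ heads in $p-1$ fair coin tosses. Thus $\Phi(2s,s)=\frac12$, and Hoeffding's inequality gives $\Phi(3s,s)\ge1-e^{-s/6}$. For $r=m+1$, parts (a) and (b) give a sharp transition from sublinear to linear convergence at $p=2s$, with a window of width $O(\sqrt s)$.

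The proof has two phases. At first the gradient dominates the pull. It equalizes the singular values of the redundant block of every worker, which places the workers on a common sphere in independent random directions. Afterwards, if these directions surround the origin, leader selection acts as a feedback that keeps the shrinking sphere centered.

## 4 Conclusion

Following the leader can improve the convergence rate because it brackets the minimizer. On a generic quadratic, this removes at most the smallest eigenvalue, and it requires a pull below a sharp threshold. At a quartic minimizer it can act on the whole Hessian kernel and produce linear convergence with a constant step size.

Our results assume exact gradients and exact leader selection. Theorems 3 and 4 are local, and their smallness conditions are not explicit. The number of workers in Theorem 4 grows with the dimension, so we do not propose LGD as a replacement for the solvers of [7, 8]. We have proved that $\Phi(p,s)$ is the exact limiting probability only for $r=m+1$. For larger $r$ it is a lower bound, and equality remains open.

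---

# Supplementary Material

## 5 Proofs of Theoretical Results

### 5.1 Notation and Technical Preliminaries

Norms are Euclidean or Frobenius unless marked otherwise. When the time index is omitted, the subscript $+$ denotes the next iterate and $\ell$ the current leader. The constant $C$ may change from line to line. Auxiliary notation is local to each subsection.

**Wendel's theorem [16].** *Let $P^1,\dots,P^p$ be i.i.d. in $\mathbb R^s$. Suppose their law is invariant under $P\mapsto-P$ and gives measure zero to each hyperplane through the origin. Then $0\in\operatorname{conv}\{P^i\}$ with probability $\Phi(p,s)$.*

Almost surely any $s$ or fewer of these points are linearly independent, so $0$ is not on the boundary of the hull.

The next lemma is the herding bound of [15], with an allowance for errors.

**Lemma 5.** *Suppose $\operatorname{conv}\{P^1,\dots,P^p\}$ contains the ball of radius $\alpha>0$ about $0$. There is $C_0$, depending only on $\alpha$ and the $P^i$, with the following property. Let $0\le\gamma\le\frac12$ and $0\le b\le\tau$, and suppose*

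$$\|\theta-P^\ell\|\le\alpha/2,\qquad \langle P^\ell,v\rangle\le\min_i\langle P^i,v\rangle+\tau .$$

*If $\|v\|\le C_0\tau$, then $v_+=(1-\gamma)v+b\theta$ also satisfies $\|v_+\|\le C_0\tau$.*

*Proof.* Let $K=\max_i\|P^i\|+\alpha$ and $K'=2(1+K^2)/\alpha$. Since $\min_i\langle P^i,v\rangle\le-\alpha\|v\|$, we have $\langle\theta,v\rangle\le-\frac\alpha2\|v\|+\tau$. If $\|v\|\ge K'\tau$, then $\langle\theta,v\rangle\le-K^2\tau$, and

$$\|v_+\|^2\le\|v\|^2-bK^2\tau+b^2K^2\le\|v\|^2 .$$

Otherwise $\|v_+\|\le(K'+K)\tau$. Take $C_0=K'+K$. ∎

### 5.2 Proofs from Section 3.1

Assumption 1 gives $0<\rho_j<q_j$ and $1<\Lambda_1<2$. Let $J$ be the set of coordinates that are not bracketed.

**Lemma 6.** *There are numbers $\chi_j$, nonzero exactly for $j\in J$, such that $x^i_{k,j}=\chi_jq_j^k+O(\rho_j^k)$ for every $i$.*

*Proof.* By (2), the increments of $\Lambda_j^{-k}u_{k,j}$ are $O(\Lambda_j^{-k})$. Hence $u_{k,j}=-\chi_j\Lambda_j^k+O(1)$ for some $\chi_j$, which gives the expansion. If $j$ is bracketed, then $u_{k,j}$ is bounded and $\chi_j=0$. Once $u_{k,j}$ leaves $I_j$, its distance from $I_j$ grows by a factor of at least $\Lambda_j$ per step, so $\chi_j\ne0$. ∎

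By (2) and Lemma 6, the contribution of coordinate $j$ to $f(x^i_k)-f(x^{i'}_k)$ is

$$\tfrac{a_j}2\,\rho_j^k\,(c^i_j-c^{i'}_j)(x^i_{k,j}+x^{i'}_{k,j})=a_j\chi_j(c^i_j-c^{i'}_j)(q_j\rho_j)^k+O(\rho_j^{2k}).\tag{4}$$

The next lemma says that when the first coordinate selects the leader, there are too few leader sequences to bracket the second coordinate as well.

**Lemma 7.** *Let $\lambda$ be non-exceptional. The initializations for which coordinates 1 and 2 are both bracketed and*

$$|c_1^{\ell_k}-u_{k,1}|-\min_i|c_1^i-u_{k,1}|\to0\tag{5}$$

*form a null set.*

*Proof.* By Fubini's theorem, it suffices to show that for almost every $(c^2,\dots,c^p)$, the corresponding set of $u_0$ is null. In Steps 1 and 2 we drop the coordinate subscript 1. We may assume that the $c^i$ are distinct.

Let $T_iu=c^i+\Lambda(u-c^i)$, and let $V_i$ be the closed interval of points of $I$ for which $c^i$ is a nearest worker. The *cylinder* of a word $(i_0,\dots,i_{n-1})$ is the set of $u$ with

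$$T_{i_{t-1}}\cdots T_{i_0}u\in V_{i_t}\qquad(0\le t<n).$$

The nonempty cylinders of words of length $n$ are closed intervals, possibly points, with disjoint interiors. Let $N_n$ be the number of such words.

*Step 1: no midpoint returns to itself.* If $T_{i_{n-1}}\cdots T_{i_0}$ fixes $(c^a+c^b)/2$, where $a\ne b$, then

$$\sum_{t<n}\Lambda^{n-1-t}\,(2c^{i_t}-c^a-c^b)=0 .$$

As a linear form in the initial first coordinates, the left side has coefficient $\sum_t\pm\Lambda^t\neq0$ on worker $a$. We discard these countably many hyperplanes.

The words whose cylinders contain a given point form a tree. This tree branches only when the orbit hits one of the $p-1$ midpoints between adjacent workers, and then it branches in two. No midpoint is hit twice along a branch. So each point lies in at most $2^{p-1}$ cylinders of any given word length.

*Step 2: counting words.* Choose $T$ with $\Lambda^T>2^{p-1}$. Cylinders are closed and $I$ is compact. Hence there is $\delta>0$ such that every interval of length at most $\delta$ meets at most $2^{p-1}$ cylinders of words of length $T$.

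Map each cylinder of a word of length $n$ forward along its word. The images are intervals of total length at most $\Lambda^n|I|$, so at most $\Lambda^n|I|/\delta$ of them are longer than $\delta$. Therefore

$$N_{n+T}\le2^{p-1}N_n+p^T\Lambda^n|I|/\delta .$$

It follows that $N_{nT}=O(\Lambda^{nT})$.

*Step 3: volume.* Since $\Lambda_2>1$, we can fix $L$ with $N_L<(\Lambda_1\Lambda_2)^L$. Consider an initialization as in the statement. If a word of length $L$ occurs in $(\ell_k)$ at infinitely many times, then by (5) any limit point of $u_{k,1}$ along those times lies in its cylinder. So from some time $k_0$ on, only the $N_L$ words with nonempty cylinders occur.

For fixed $k_0$, this leaves at most $p^{k_0}N_L^n$ leader sequences of length $k=k_0+nL$. For each of them, $u_{k,j}=\Lambda_j^ku_{0,j}+\text{const}$. Bracketing then confines $(u_{0,1},u_{0,2})$ to a rectangle of area at most $|I_1||I_2|(\Lambda_1\Lambda_2)^{-nL}$. The total area tends to $0$ as $n\to\infty$. A countable union over $k_0$ finishes the proof. ∎

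**Lemma 8.** *Let $\Delta=\min_{i\ne i'}|c_1^i-c_1^{i'}|>0$ and $\xi=\max_i\max_{j\ge2}|x^i_{0,j}|$, and put*

$$\zeta_k=2\xi\sqrt{\operatorname{tr}(A)/a_1}\;\big(q_2\rho_2/\rho_1^2\big)^{k/2}.$$

*If $u_{k,1}\in I_1$ and $\zeta_k\le(1-\Lambda_1/2)\Delta$, then $u_{k+1,1}\in I_1$.*

*Proof.* For $j\ge2$, the update $x^i_{+,j}=\rho_jx^i_j+\beta x^\ell_j$ gives $|x^i_{k,j}|\le\xi q_j^k$. So the left side of (4) is at most $2a_j\xi^2(q_2\rho_2)^k$ in absolute value. Dropping the subscript 1, the definition of the leader gives $|c^\ell-u|\le\min_i|c^i-u|+\zeta_k$.

If $u=c^\ell$, then $u$ does not move. By symmetry assume $u<c^\ell$, and let $c^-=\min I$. Then $c^\ell-c^-\ge\Delta$ and $c^\ell-u\le(c^\ell-c^-+\zeta_k)/2$. Hence

$$u>u_+=c^\ell-\Lambda(c^\ell-u)\ge c^-+(1-\Lambda/2)\Delta-\Lambda\zeta_k/2\ge c^- .\qquad∎$$

**Proof of Theorem 2.** If the signs agree, then $u_{0,1}\notin I_1$. So $1\in J$, and Lemma 6 gives the rate $q_1$.

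If both signs occur, then $u_{0,1}$ is interior to $I_1$. As $\lambda\to0$, we have $q_2\rho_2/\rho_1^2\to(q_2/q_1)^2<1$ and $\Lambda_1\to1$. So there is $k_0$, independent of small $\lambda$, such that $\zeta_k\le(1-\Lambda_1/2)\Delta$ for all $k\ge k_0$. The first $k_0$ steps move $u_{k,1}$ by $O(\lambda)$, which keeps it in $I_1$ for small $\lambda$. By Lemma 8, coordinate 1 is bracketed.

For small $\lambda$ we also have $\rho_1>q_2$, so Lemma 6 gives the bound $O(\rho_1^k)$. The matching lower bound holds because the first coordinates of the workers span an interval of length $\rho_1^k|I_1|$. ∎

**Proof of Theorem 1.** We may assume that, in each coordinate, the workers have distinct initial values. Let $\kappa=\max_{j\in J}q_j\rho_j$, with $\kappa=0$ if $J$ is empty. Since $\lambda$ is non-exceptional, $\kappa\ne\rho_1^2$.

If $\kappa>\rho_1^2$, then by (4) the coordinate $j=\min J$ eventually decides every comparison. The leader is then eventually constant, equal to $\arg\min_i\chi_jc^i_j$. This applies whenever $1\in J$, and together with Lemma 6 it gives case (i).

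Conversely, suppose the leader is constant from time $k$ on. It then performs gradient descent, so $\chi_1=q_1^{-k}x^{\ell_k}_{k,1}$. For fixed $\ell_0,\dots,\ell_k$, this is a linear form in the initial data whose coefficients sum to $1$. So, outside countably many hyperplanes, an eventually constant leader implies $1\in J$.

Thus for almost every initialization with $1\notin J$, the leader changes infinitely often and $\kappa<\rho_1^2$. By (4), the coordinates $j\ge2$ then contribute $o(\rho_1^{2k})$ to each comparison, which implies (5). Lemma 7 shows that, outside a further null set, $2\in J$. Therefore $\kappa=q_2\rho_2$, so (3) holds. Lemma 6 and the spread $\rho_1^k|I_1|$ give the rate $\max\{\rho_1,q_2\}$. This is case (ii), and we have shown that (3) is necessary for it.

Finally, if (3) holds, then $\zeta_k\le\zeta_0$ for all $k$. Lemma 8 gives $1\notin J$ on the nonempty open set where $u_{0,1}$ is interior to $I_1$ and $\zeta_0<(1-\Lambda_1/2)\Delta$. Case (i) has positive measure by Theorem 2. ∎

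### 5.3 Proofs from Section 3.2

**Proof of Theorem 3.** Assume $x^*=0$ and $f(0)=0$. Constants in this proof do not depend on $\beta$ or $k$.

*Coordinates.* Following [8], write $x=(w,y)$, with $w$ in the kernel of the Hessian and $y$ in its range. Let $H=\nabla^2_{yy}f(0)\succ0$. (If the Hessian vanishes, omit $y$ throughout.) The implicit function theorem gives a $C^4$ map $\psi$ with $\nabla_yf(w,\psi(w))=0$, $\psi(0)=0$ and $\psi'(0)=0$.

The function $\bar f(w)=f(w,\psi(w))$ is $C^5$, since its gradient is $\nabla_wf(w,\psi(w))$. It has a minimum with zero Hessian at $0$, so its cubic term vanishes. Hence $\bar f=g+O(\|w\|^5)$ for a quartic form $g\ge c\|w\|^4$. With $E=y-\psi(w)$, Taylor's theorem gives

$$f=\bar f(w)+O(\|E\|^2),\qquad \nabla_wf=O(\|w\|^3+\|x\|\|E\|),\qquad \nabla_yf=HE+O(\|x\|\|E\|).\tag{6}$$

*Placement of the workers.* As in Auerbach's lemma, choose $P^1,\dots,P^s$ in the compact set $\{g\le1\}$ to maximize $|\det(P^1,\dots,P^s)|$. Then $g(P^i)=1$. Lagrange's condition gives $g'(P^i)P^j=0$ for $j\ne i$, and homogeneity gives $g'(P^i)P^i=4$.

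Equip the kernel with the inner product in which this basis is orthonormal. Extend the list to $P^1,\dots,P^p$ so that it consists of all the vectors $\pm P^i$, with repetitions if $p>2s$. Its hull contains a ball about $0$, and

$$g(P^i+\delta)=1+4\langle P^i,\delta\rangle+O(\|\delta\|^2).\tag{7}$$

Put $\epsilon_k=\beta(1-\beta)^k$ and $\theta^i_k=w^i_k/\epsilon_k$. Our open set is defined by $\|\theta^i_0-P^i\|<\beta$ and $\|E^i_0\|<\sqrt\beta\,\epsilon_0^2$ for all $i$.

*Induction.* We claim that for small $\beta$, and all $i$ and $k$,

$$\|\theta_k^i-P^i\|\le\sqrt\beta,\qquad \|E^i_k\|\le\sqrt\beta\,\epsilon_k^2.\tag{8}$$

Assume (8) up to time $k$. Then $y^i=O(\epsilon_k^2)$, and (6) gives $w^i_+=w^i+\beta(w^\ell-w^i)+O(\epsilon_k^3)$. Since $\epsilon_k\le\beta$, it follows that $\psi(w^i_+)-\psi(w^i)=O(\beta\epsilon_k^2)$. Consequently

$$E^i_+=(I-\eta H)E^i+O(\beta\epsilon_k^2),\qquad \theta^i_+=\theta^i+\tfrac{\beta}{1-\beta}\theta^\ell+O(\epsilon_k^2).$$

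As $\|I-\eta H\|_{\rm op}<1$, the first relation propagates the bound on $E$ when $\beta$ is small.

Define $v_0=0$ and $v_+=v+\frac\beta{1-\beta}\theta^\ell$. Since $\sum_j\epsilon_j^2\le\beta$, we have $\theta^i_j=P^i+v_j+O(\beta)$ for $j\le k+1$. By (6), (7) and (8),

$$f(x^i_j)/\epsilon_j^4=1+4\langle P^i,v_j\rangle+O(\beta)\qquad(j\le k).$$

So Lemma 5 applies at each step $j\le k$, with $\gamma=0$ and $\tau=C\beta$. It gives $\|v_{k+1}\|=O(\beta)$. Thus $\|\theta^i_{k+1}-P^i\|=O(\beta)$, which is at most $\sqrt\beta$ for small $\beta$. This proves (8), and (8) gives $\|x^i_k\|=\Theta(\epsilon_k)$. ∎

### 5.4 Proofs from Section 3.3

Put $n=d-m$ and $h=r-m$, so that $n>h$ and $s=nh$. The algorithm and the Gaussian law are compatible with left and right orthogonal transformations. We may therefore assume that a nearest solution to $\bar X$ is

$$X^*=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},$$

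where $\Sigma$ is an $m\times m$ positive diagonal matrix. Let $\Gamma^i$ be the lower right $n\times h$ block of $G^i$. It has full column rank almost surely. Let $P^i=\Gamma^i(\Gamma^{iT}\Gamma^i)^{-1/2}$ be its polar factor.

We fix the matrices $G^i$ and set

$$\nu=\max\{\epsilon,\ \|\bar X-X^*\|/\epsilon,\ \lambda/\epsilon^2\}.$$

In the proofs below, constants may depend on $M,r,p,\eta$ and the $G^i$. They do not depend on $\epsilon,\lambda,\bar X$ or $k$.

#### Coordinates and one-step estimates

Write $X=\binom UB$, where $U$ has $m$ rows. For $X$ near $X^*$, let the columns of $N(U)\in\mathbb R^{r\times h}$ be an orthonormal basis of $\ker U$, depending smoothly on $U$ and equal to $\binom0{I_h}$ at $X^*$. Define

$$E=(E_1,E_2)=(UU^T-\Sigma^2,\ BU^T),\qquad W=BN(U),\qquad g(W)=\tfrac14\|WW^T\|^2 .$$

The set $\{E=0\}$ is the ravine identified in [8]. We have

$$\nabla_UF=E_1U+E_2^TB,\qquad \nabla_BF=BX^TX=E_2U+BB^TB,\tag{9}$$

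$$B=WN^T+E_2(UU^T)^{-1}U,\qquad BB^T=WW^T+E_2(UU^T)^{-1}E_2^T.\tag{10}$$

Since $4F=\|E_1\|^2+2\|E_2\|^2+\|BB^T\|^2$, it follows that

$$g(W)\le F(X)\le g(W)+C\|E\|^2,\qquad \|B\|\le\|W\|+C\|E\|.\tag{11}$$

Also $W^i_0/\epsilon\to\Gamma^i$ as $\nu\to0$. For the swarm, put

$$e=\max_i\|E^i\|,\qquad b=\max_i\|B^i\|,\qquad D=\max_{i,j}\|X^i-X^j\|,\qquad \pi=e+\beta D .$$

Let $c=\eta\,\sigma_{\min}(\Sigma)^2/3$.

**Lemma 9.** *If $\beta$ is small and all workers lie in a small fixed ball about $X^*$, then*

$$b_+\le b,\qquad \|U^i_+-U^i\|\le C\pi,\qquad D_+\le(1-\beta)D+Ce,\tag{12}$$

$$e_+\le(1-2c)e+C\beta D(D+b),\tag{13}$$

$$W^i_+=(1-\beta)W^i-\eta W^iW^{iT}W^i+\beta W^\ell+O(b\pi).\tag{14}$$

*Proof.* We omit the worker index. By (9), $B_+=B((1-\beta)I-\eta X^TX)+\beta B^\ell$. Since $0\preceq\eta X^TX\preceq(1-\beta)I$, we get $b_+\le b$. The bound on $U_+-U$ is immediate from (9).

Next, (9) gives $\nabla F=\binom0{BB^TB}+O(e)$. Here $BB^TB$ is the gradient of $\frac14\|BB^T\|^2$. This function is convex, being a multiple of the fourth power of the Schatten 4-norm, and its Hessian is $O(\|B\|^2)$. So $X\mapsto(1-\beta)X-\eta\binom0{BB^TB}$ is $(1-\beta)$-Lipschitz on the ball. This gives the bound on $D_+$.

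For (13), let $Y=X-\eta\nabla F(X)$. Expanding with (9),

$$E(Y)=\big(E_1-\eta(E_1\Sigma^2+\Sigma^2E_1),\ E_2-\eta E_2\Sigma^2\big)+O(e(e+b)).$$

The linear part multiplies each entry of $E$ by a number in $[0,1-3c]$. The map $E$ is quadratic and $\|Y-X\|=O(e+b)$, so

$$E(X_+)=E(Y)+\beta E'(X)(X^\ell-X)+O(\beta D(e+b+D)).$$

Moreover, $E'(X)(X^\ell-X)=E^\ell-E+O(D^2)$. Thus

$$e_+\le\big(1-3c+C(e+b+\beta)\big)e+C\beta D(D+b),$$

which implies (13).

Finally, (12) gives $W_+=B_+N(U)+O(b\pi)$. Since $UN(U)=0$,

$$B_+N(U)=(1-\beta)W-\eta BB^TW+\beta B^\ell N(U).$$

Now (14) follows from (10) and $B^\ell N(U)=W^\ell+O(bD)$. ∎

**Lemma 10.** *For small $\nu$, the workers remain in the ball of Lemma 9, and*

$$e_k\le C\epsilon(1-2c)^k+C\beta\epsilon^2(1-\beta/2)^k,\qquad \sum_k\pi_k\le C\epsilon.\tag{15}$$

*Proof.* Let $V=D+C_1e$, where $cC_1$ is the constant in the bound on $D_+$. For $\beta\le c$, (12) and (13) give

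$$V_+\le\big(1-\beta+C\beta(V+b)\big)V.\tag{16}$$

Initially $V_0$ and $b_0$ are $O(\epsilon)$. While the workers remain in the ball, we therefore have $b_k\le C\epsilon$ and $V_k\le V_0(1-\beta/2)^k$. Substituting in (13) gives the bound on $e_k$, and summing gives the bound on $\sum\pi_k$. By (12), the next iterates are within $C\epsilon$ of $X^*$, with $C$ independent of time. So the workers never leave the ball. ∎

#### Linear convergence

**Proposition 11.** *If $0$ is interior to $\operatorname{conv}\{P^i\}$ and $\nu$ is small, then for every $i$, the ratio $F(X^i_k)/(1-\beta)^{4k}$ stays bounded and bounded away from zero as $k\to\infty$.*

*Proof.* We introduce a small number $\tau\in(0,\frac12)$, on which constants do not depend. We choose $\tau$ first, and then take $\nu$ small in terms of $\tau$. Let $k_1=\lceil\tau/\beta\rceil$. Then $\epsilon^2k_1\ge\tau/(\eta\nu)\to\infty$ as $\nu\to0$.

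*Step 1: the scale.* Define $\epsilon_0=\epsilon$ and

$$\epsilon_{k+1}=(1-\beta-\eta\epsilon_k^2)\epsilon_k,\qquad \gamma_k=\frac{\eta\epsilon_k^2}{1-\beta-\eta\epsilon_k^2},\qquad \beta_k=\frac{\beta}{1-\beta-\eta\epsilon_k^2}.$$

The sequence $t_k=(1-\beta)^{2k}\epsilon_k^{-2}$ satisfies $t_{k+1}=t_k(1-\eta\epsilon_k^2/(1-\beta))^{-2}$. Hence $t_{k+1}-t_k\asymp(1-\beta)^{2k}$, and

$$\epsilon_k^2\asymp\frac{(1-\beta)^{2k}}{\epsilon^{-2}+\min\{k,1/\beta\}}.\tag{17}$$

In particular,

$$\sum_{k<k_1}\gamma_k\ge C^{-1}\log(1+\epsilon^2k_1)\to\infty,\qquad \sum_{k\ge k_1}\gamma_k\le C\log(1/\tau).\tag{18}$$

*Step 2: the rescaled system.* Put $\theta^i_k=W^i_k/\epsilon_k$. Choose $0<\sigma_-<1<\sigma_+$ so that all singular values of the $\Gamma^i$ lie in $(\sigma_-,\sigma_+)$. Let $K=\sqrt h\,\sigma_++1$, and suppose that

$$\|\theta^i_j\|\le K\quad\text{for all } i \text{ and all } j\le k.\tag{19}$$

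Steps 3 and 4 verify (19) inductively.

By (11), $b_j\le K\epsilon_j+Ce_j$, where $\epsilon_j\le\epsilon(1-\beta)^j$. With (15), this gives $\beta\sum_{j\le k}(V_j+b_j)\le C\epsilon$. Then (16) shows that $V_j$, and hence $b_j$, is at most $C\epsilon(1-\beta)^j$ for $j\le k$. Substituting in (13),

$$e_k\le C\epsilon(1-2c)^k+C\beta\epsilon^2(1-\beta)^{2k}.$$

We have $\epsilon_k^2\ge\epsilon^2(1-c)^k$ for small $\nu$. Since $\epsilon^{-2}\le C/\beta$, (17) also gives $\epsilon_k^2\ge\beta(1-\beta)^{2k}/C$. Therefore

$$e_k/\epsilon_k^2\le C\epsilon^{-1}(1-c)^k+C\epsilon^2.\tag{20}$$

In particular $e_k\le C\epsilon_k$, so $b_k\le C\epsilon_k$. Dividing (14) by $\epsilon_{k+1}$ yields

$$\theta^i_{k+1}=\Psi_k(\theta^i_k)+\beta_k\theta_k^{\ell_k}+O(\pi_k),\qquad \Psi_k(\theta)=\theta+\gamma_k\,\theta(I-\theta^T\theta).\tag{21}$$

For $k\ge k_1\ge\epsilon^{-2}$, the right side of (20) is $O(\epsilon^2)$. By (11),

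$$F(X^i_k)/\epsilon_k^4=g(\theta^i_k)+O(\epsilon^4)\qquad(k\ge k_1).\tag{22}$$

*Step 3: equalization before time $k_1$.* Let $\mathcal K$ be the compact set of $n\times h$ matrices whose singular values lie in $[\sigma_-,\sigma_+]$. On $\mathcal K$, the map $\Psi_k$ preserves singular vectors. For each singular value $\sigma$, it multiplies $\sigma-1$ by

$$1-\gamma_k\sigma(\sigma+1)\in[0,\,1-\gamma_k\sigma_-].$$

By (15), the other terms of (21) have total norm at most $C(\beta k_1+\epsilon)\le C\tau$ over $k<k_1$. Singular values are 1-Lipschitz functions of the matrix. So, for small $\tau$, induction keeps every $\theta^i_k$ in $\mathcal K$ up to time $k_1$, and (19) holds until then.

At time $k_1$, every singular value is within $C\exp(-\sigma_-\sum_{k<k_1}\gamma_k)+C\tau$ of $1$. By (18), this is at most $C\tau$ for small $\nu$. The polar factor is unchanged by $\Psi_k$ and is Lipschitz on $\mathcal K$, so it has moved by at most $C\tau$. Since $\theta_0^i\to\Gamma^i$, we obtain

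$$\|\theta^i_{k_1}-P^i\|\le C\tau.\tag{23}$$

*Step 4: feedback after time $k_1$.* Write $\delta^i_k=\theta^i_k-P^i$. We prove by induction that $\|\delta^i_k\|\le\sqrt\tau$ for all $k\ge k_1$, which also maintains (19). Assume this bound on $[k_1,k]$.

The map $\Pi_i\delta=\frac12P^i(P^{iT}\delta+\delta^TP^i)$ is an orthogonal projection with $\Pi_iP^i=P^i$. Linearizing (21) at $P^i$ gives, for $k_1\le j\le k$,

$$\delta^i_{j+1}=(I-2\gamma_j\Pi_i)\delta^i_j+\beta_j\theta^{\ell_j}_j+O(\gamma_j\tau+\pi_j).$$

We separate the displacement common to all workers. Define

$$v_{k_1}=0,\qquad v_{j+1}=(1-2\gamma_j)v_j+\beta_j\theta_j^{\ell_j},\qquad y^i_j=\delta^i_j-v_j .$$

Then

$$y^i_{j+1}=(I-2\gamma_j\Pi_i)y^i_j+2\gamma_j(I-\Pi_i)v_j+O(\gamma_j\tau+\pi_j).\tag{24}$$

Taking the inner product with $P^i$ removes the term containing $v_j$:

$$\langle P^i,y^i_{j+1}\rangle=(1-2\gamma_j)\langle P^i,y^i_j\rangle+O(\gamma_j\tau+\pi_j).$$

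By telescoping, $\sum_{t<j}2\gamma_t\prod_{t<t'<j}(1-2\gamma_{t'})\le1$. With (15) and (23), this gives $|\langle P^i,y^i_j\rangle|\le C\tau$.

Now $g(P^i)=h/4$ and $\nabla g(P^i)=P^i$. So (22) and the induction hypothesis give

$$F(X^i_j)/\epsilon_j^4=h/4+\langle P^i,v_j\rangle+O(\tau)\qquad(k_1\le j\le k).\tag{25}$$

The leader therefore minimizes $\langle P^i,v_j\rangle$ up to an error $C\tau$. Lemma 5, applied with this tolerance at each step, gives $\|v_j\|\le C\tau$ for $k_1\le j\le k+1$.

Since $\|I-2\gamma_j\Pi_i\|_{\rm op}\le1$, summing (24) and using (15), (18) and (23) gives

$$\|\delta^i_{k+1}\|\le\|v_{k+1}\|+\|y^i_{k+1}\|\le C\tau+C\tau\sum_{j\ge k_1}\gamma_j\le C\tau\log(1/\tau).$$

This is at most $\sqrt\tau$ for small $\tau$, which closes the induction.

By (25), $F(X^i_k)=(h/4+O(\tau))\,\epsilon_k^4$ for all $k\ge k_1$. The proposition follows from (17). ∎

#### Sublinear convergence

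**Proposition 12.** *Suppose that either $h=1$ and $0\notin\operatorname{conv}\{P^i\}$, or $p=1$. For small $\nu$, we have $F(X^i_k)\ge C^{-1}(\epsilon^{-2}+k)^{-2}$ for all $i$ and $k$.*

*Proof.* Let $\omega_k=\max_i\|W^i_k\|$. In the first case $P^i=\Gamma^i/\|\Gamma^i\|$, so there is a unit vector $L$ with $\langle L,\Gamma^i\rangle>0$ for all $i$. Put $\mu_k=\min_i\langle L,W^i_k\rangle$. In the second case put $\mu_k=\omega_k$.

For small $\nu$ we have $\mu_0\ge\epsilon/C$ and $\omega_0/\mu_0\le K/2$, for some constant $K$. We prove by induction that

$$\mu_k>0,\qquad \omega_k\le K\mu_k,\qquad \mu_k^{-2}\le2(\mu_0^{-2}+4\eta K^2k).\tag{26}$$

Assume (26) up to time $k$. From (15) we get $e_k\le C(\epsilon^{-2}+k)^{-1/2}$, so $e_k\le C\mu_k$. By (11), $b_k\le C\mu_k$. The error in (14) is therefore $O(\mu_k\pi_k)$.

In the first case $WW^TW=\|W\|^2W$, and $t\mapsto(1-\beta)t-\eta t^3$ is increasing on $[0,\omega_k]$. Hence (14) gives

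$$\mu_{k+1}\ge(1-\eta\omega_k^2)(1-C\pi_k)\mu_k,\qquad \omega_{k+1}\le(1-\eta\omega_k^2)(1+C\pi_k)\omega_k .$$

In the second case, the first inequality follows from $\|WW^TW\|\le\|W\|^3$, and the ratio $\omega/\mu$ is always $1$. In both cases $\mu_{k+1}>0$, and

$$\frac{\omega_{k+1}}{\mu_{k+1}}\le(1+C\pi_k)\frac{\omega_k}{\mu_k},\qquad \mu_{k+1}^{-2}\le(1+C\pi_k)(\mu_k^{-2}+4\eta K^2).$$

Here we used $(1-x)^{-2}\le1+4x$ for $0\le x\le\frac14$. The same bounds hold at all earlier times. By (15), $\prod_j(1+C\pi_j)\le2$ for small $\nu$, so (26) holds at time $k+1$.

Finally, (11) gives $F(X^i_k)\ge\|W^i_k\|^4/(4h)\ge\mu_k^4/(4h)$. ∎

**Proof of Theorem 4.** The $P^i$ are i.i.d. in $\mathbb R^{n\times h}\cong\mathbb R^s$, and their law is symmetric. For $L\ne0$, the function

$$\Gamma\mapsto\langle L,\Gamma(\Gamma^T\Gamma)^{-1/2}\rangle$$

is real analytic on the set of full-rank matrices. That set is connected because $n>h$. The function is not identically zero, since its maximum is the nuclear norm of $L$. So its zero set is null, and Wendel's theorem applies. The origin is interior to $\operatorname{conv}\{P^i\}$ with probability $\Phi(p,s)$, and lies outside it with probability $1-\Phi(p,s)$.

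Take any sequence of parameters $(\epsilon,\lambda,\bar X)$ with $\nu\to0$. For almost every $(G^i)$ in the first event, Proposition 11 gives the conclusion of (a) for all late terms of the sequence. By Fatou's lemma, the lower limit of its probability is at least $\Phi(p,s)$. Since the sequence was arbitrary, a suitable $\nu_0$ exists for (a).

Part (b) follows in the same way from the first case of Proposition 12. LGD with one worker is gradient descent, so part (c) follows from the second case, applied to each starting point. ∎
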